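# MEMORYLESS FEEDBACK FOR MINIMAX CONTROL PROBLEMS AND THE MINIMAX IDENTITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the value of a minimax optimal control problem with an unknown constant parameter when the controls are smooth feedback laws depending only on time and the current output. The dynamics are smooth, the control set is compact and convex, and the parameter ranges over an arbitrary compact metric space. We assume that the output and its Lie derivatives determine the state and the parameter, and that the available output velocities never lie on a line. Then one memoryless law reproduces the trajectories of any Lipschitz law that knows the state and the parameter, to any accuracy, on a finite horizon and for bounded initial states. Consequently, the feedback value is the infimum of the worst-case cost over all families of relaxed trajectories that depend continuously on the parameter. It equals the largest known-parameter value for linear-convex problems, for totally disconnected parameter sets, and when optimal relaxed trajectories are unique. In general it can be larger, but a random choice among finitely many laws removes the gap in expected cost. The condition on the velocities cannot be dropped.

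**Keywords.** Minimax optimal control problems; memoryless feedback; relaxation; sliding motions; value function.

**2020 Mathematics Subject Classification.** 49K35, 49J45, 49N35, 93B52.

## 1. Introduction

We start from the minimax optimal control problem

$$(P_{t,z})\quad\begin{cases}\text{Minimize }\ \max\limits_{\alpha\in\mathscr A} g(x(T;\alpha),\alpha)\\ \text{over measurable } u:[t,T]\to\Omega,\ \text{where, for each }\alpha\in\mathscr A,\\ \dot x(s;\alpha)=f(s,x(s;\alpha),u(s),\alpha)\quad\text{a.e. } s\in[t,T],\\ x(t;\alpha)=z.\end{cases}$$

The parameter set $\mathscr A$ is a compact metric space, $\Omega\subset\mathbb R^m$, and $(t,z)\in[S,T]\times\mathbb R^n$. Let $V(t,z)$ be the value of this problem, and let $W(t,z,\alpha)$ be the value when $\alpha$ is known.

Vinter [2] proved a maximum principle for such problems, and Scagliotti [3] studied their approximation by finite parameter sets. For averaged costs, Aronna, Palladino and Sierra [4] developed dynamic programming with a state that is a function of the parameter. Patzi Aquino and Silva [1] propose dynamic programming for $(P_{t,z})$ in the variables $(t,z)$ alone. Their Proposition 5.2 asserts the minimax identity

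$$V(t,z)=\max_{\alpha\in\mathscr A}W(t,z,\alpha).\tag{1.1}$$

This identity can fail. Identify $\mathbb R^2$ with $\mathbb C$, let $[S,T]=[0,1]$, and take

$$\dot x=\alpha u,\qquad |u|\leqslant1,\qquad|\alpha|=1,\qquad g(x,\alpha)=\operatorname{Re}x.\tag{1.2}$$

From the origin, the worst-case cost of $u$ is $|\int_0^1u\,ds|$. Hence $V(0,0)=0$, whereas $W(0,0,\alpha)=-1$ for all $\alpha$.

However, dynamic programming in $(t,z)$ normally produces a feedback law rather than an open-loop control. This suggests our question: *what becomes of (1.1) when we minimize over smooth laws $u=k(s,x)$ that do not depend on $\alpha$?* Such a law has no memory in which to estimate the parameter. Moreover, $\mathscr A$ may have much higher dimension than the state space. Many parameter values then occupy the same state at the same time, and they all receive the same control.

The usual ways of compensating for missing information use memory. Minimax adaptive controllers, such as Rantzer's [5], depend on past measurements. So do the periodic controllers of Kabamba [6] and Miller [7] for linear plants. Coron [8] obtains local stabilization of nonlinear systems by dynamic periodic output feedback, under a condition on the Lie derivatives of the output.

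Memoryless time-varying laws have been studied mainly for stabilization. Examples are Brockett's problem [9] for linear systems and the extremum seeking laws of [10, 11], whose fast oscillations produce particular gradient-like limit fields. Closest to our question is the work of Bettiol, Inoue, Gómez-Aedo, Kalise and Vinter [12], who design a feedback shared by all parameter values for an averaged cost. To our knowledge, the families of trajectories attainable by a shared memoryless law with bounded controls have not been characterized.

We give such a characterization, allowing the law to see only an output $h(s,x,\alpha)$. Besides smoothness, we assume that $\Omega$ is compact and convex, that the state and the parameter are observable, and that the output velocities do not lie on a line. Up to an arbitrarily small error, the only restriction left on a family of trajectories is then continuity in $\alpha$. In particular, the feedback value in (1.2) is $-1$. No result of [1] is used in the proofs.

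The proof uses three classical tools: chattering, Filippov's sliding motions [13], and the multiplier form of the Stone–Weierstrass argument (see Prolla [14]). The new step shows that if the control can effectively be made to depend on a function, then it can also be made to depend on the Lie derivatives of that function. This step uses two independent control directions and loses no control authority.

Section 2 fixes the hypotheses. Section 3 states the approximation theorem and derives the feedback value. The approximation theorem is proved in Section 4. Section 5 treats the minimax identity and the case of a scalar state, and Section 6 lists open questions.

## 2. Notation and Preliminary Results

We write $\mathbf B$ for the closed unit ball and $q=(t,x,\alpha)$ for a point of $X:=[S,T]\times\mathbb R^n\times\mathscr A$. The output is a map $h:X\to\mathbb R^p$. State feedback is the case $h(q)=x$. Put

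$$f^u(q):=f(t,x,u,\alpha),\qquad F(q):=\operatorname{co}\{f^u(q)\mid u\in\Omega\}.$$

We call $\varphi:X\to\mathbb R$ *differentiable* if $\varphi$, $\varphi_t$ and $\varphi_x$ are continuous on $X$. For a vector field $v$ we write $L_v\varphi:=\varphi_t+\varphi_xv$, and for $u\in\Omega$ we abbreviate $L_{f^u}$ to $L_u$. The *observation functions* (compare [15]) are

$$t,\qquad h_i,\qquad L_{u_r}\cdots L_{u_1}h_i\qquad(1\leqslant i\leqslant p,\ r\geqslant1,\ u_1,\dots,u_r\in\Omega).$$

We use the following hypotheses.

**H1):** $\Omega$ is nonempty, compact and convex, and $g$ is continuous. The maps $f$ and $h$ are $C^\infty$ in $(t,x)$ and, together with all these derivatives, are jointly continuous in all variables. Moreover, $f$ is Lipschitz in $u$ uniformly on bounded sets, and $|f|\leqslant C(1+|x|)$.

**H2):** For each $q\in X$, the set $\{h_x(q)f^u(q)\mid u\in\Omega\}$ is not contained in a straight line.

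**H3):** The observation functions separate the points of $X$.

For example, let $f=A(\alpha)x+B(\alpha)u$ and $h=C(\alpha)x$ with continuous matrices, and let $\Omega$ have interior points. The observation functions determine $CA^jB$ and $CA^jx$ for all $j\geqslant0$. Thus H3) holds if the pairs $(C,A)$ are observable and distinct parameters give distinct transfer functions. Hypothesis H2) says that $\operatorname{rank}CB\geqslant2$.

### 2.1. Relaxed trajectories

A *relaxed trajectory* for $\alpha$ is an absolutely continuous solution of $\dot x(s)\in F(s,x(s),\alpha)$. We need the standard compactness and relaxation theorems ([16], Chapter 2).

**Proposition 2.1.** *Assume H1).*

*(i) Relaxed trajectories starting in a bounded set are uniformly bounded. If $x_j$ is a relaxed trajectory from $(t,z)$ for $\alpha_j$, and $\alpha_j\to\alpha$, then a subsequence converges uniformly to a relaxed trajectory for $\alpha$.*

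*(ii) Every relaxed trajectory is a uniform limit of ordinary trajectories with the same initial data and parameter.*

Since $\Omega$ is convex, mollification shows that the controls in (ii) can be taken continuous.

### 2.2. The feedback value function

A *feedback* is a $C^\infty$ map $k:[S,T]\times\mathbb R^p\to\Omega$. Its closed-loop field is

$$f^k(q):=f\big(t,x,k(t,h(q)),\alpha\big).$$

Given $(t,z)$, let $x_k(\cdot;\alpha)$ be the solution of $\dot x=f^k(s,x,\alpha)$ on $[t,T]$ with $x(t)=z$. It depends continuously on $\alpha$. Define

$$J(k,\alpha):=g(x_k(T;\alpha),\alpha),\qquad V_{\rm fb}(t,z):=\inf_k\max_{\alpha\in\mathscr A}J(k,\alpha).$$

## 3. The Main Results: Relaxation by Memoryless Feedback

### 3.1. Approximation of laws that know the parameter

An *admissible field* is a continuous map $v:X\to\mathbb R^n$ with $v(q)\in F(q)$ that is Lipschitz in $x$ uniformly on bounded sets. Every Lipschitz law $u(t,x,\alpha)\in\Omega$ defines one.

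**Theorem 3.1.** *Assume H1)–H3). Let $v$ be an admissible field and let $\rho,\varepsilon>0$. Then there is a feedback $k$ such that, for all $t\in[S,T]$, $z\in\rho\mathbf B$ and $\alpha\in\mathscr A$, the solutions of*

$$\dot x=f^k(s,x,\alpha)\qquad\text{and}\qquad\dot x=v(s,x,\alpha)$$

*with $x(t)=z$ differ by at most $\varepsilon$ on $[t,T]$.*

The proof is given in Section 4.

For data analytic in $(t,x)$ and satisfying H1) and H2), hypothesis H3) is necessary at all times $t<T$. Indeed, suppose that two distinct points $q_1,q_2$ at such a time are not separated. The output after a piecewise constant control is analytic in the durations of the pieces, and its derivatives at zero are observation functions. Hence $q_1$ and $q_2$ give the same output under every control, and therefore under every feedback. By H2), there are $u_1,u_2$ with $L_{u_1}h(q_1)\neq L_{u_2}h(q_2)$. An admissible field equal to $f^{u_i}$ near $q_i$ then cannot be approximated.

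### 3.2. The closed-loop families

Let $\mathscr Y(t,z)$ be the set of continuous maps $\alpha\mapsto\bar x(\cdot;\alpha)\in C([t,T];\mathbb R^n)$ such that each $\bar x(\cdot;\alpha)$ is a relaxed trajectory for $\alpha$ from $(t,z)$.

**Theorem 3.2.** *Assume H1)–H3). The closure of the set of closed-loop families $x_k$, for uniform convergence on $[t,T]\times\mathscr A$, is $\mathscr Y(t,z)$. Consequently,*

$$V_{\rm fb}(t,z)=\inf_{\bar x\in\mathscr Y(t,z)}\ \max_{\alpha\in\mathscr A}g(\bar x(T;\alpha),\alpha).\tag{3.1}$$

Thus no controller whose trajectories depend continuously on $\alpha$ can achieve less than $V_{\rm fb}$, even if it has memory or is told $\alpha$.

*Proof.* The set $\mathscr Y(t,z)$ contains every $x_k$, and it is closed by Proposition 2.1(i). Conversely, take $\bar x\in\mathscr Y(t,z)$ and $\eta>0$. For a control $u$, the function

$$e(u,\alpha):=\max_{s\in[t,T]}\Big|\bar x(s;\alpha)-z-\int_t^sf(r,\bar x(r;\alpha),u(r),\alpha)\,dr\Big|$$

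is continuous in $\alpha$. By Proposition 2.1(ii) and compactness, there are continuous controls $u_1,\dots,u_N$ on $[S,T]$ such that the open sets $\{e(u_i,\cdot)<\eta\}$ cover $\mathscr A$. Take a subordinate partition of unity $\{\psi_i\}$ and put

$$v(s,x,\alpha):=\sum_i\psi_i(\alpha)f(s,x,u_i(s),\alpha).$$

This field is admissible, and $\bar x(\cdot;\alpha)$ satisfies its integral equation with error at most $\eta$.

Let $k_f$ be a Lipschitz constant of $f$ in $x$ on a ball containing all relaxed trajectories from $(t,z)$. By Gronwall's lemma, the trajectories of $v$ from $(t,z)$ are within $\eta e^{k_f(T-S)}$ of $\bar x$. Theorem 3.1 now gives the density, and (3.1) follows from the continuity of $g$. □

## 4. Proof of Theorem 3.1

Choose $R$ so that all relaxed trajectories starting in $\rho\mathbf B$ remain in $R\mathbf B$, and put $Q:=[S,T]\times R\mathbf B\times\mathscr A$. Let $M$ bound all $|f^u|$ on $Q$. Let $\mathscr S$ be the set of continuous selections of $F$ on $Q$.

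An *arc* is a map $q(t)=(t,x(t),\alpha)\in Q$ on a compact interval, with $\alpha$ fixed and $x$ Lipschitz with constant $M$. It is a *$v$-arc* if $\dot x=v(q)$. Uniqueness of $v$-arcs is not required. For $v,w\in\mathscr S$, define

$$d_w(q):=\max_{s,s'}\Big|x(s')-x(s)-\int_s^{s'}w(q(t))\,dt\Big|,\qquad D(v,w):=\sup\{d_w(q)\mid q\text{ is a }v\text{-arc}\},$$

and

$$\mathscr G:=\{w\in\mathscr S\mid \inf_kD(f^k,w)=0\}.$$

The set $\mathscr G$ contains every $f^k$, and in particular every $f^u$. By Gronwall's lemma, the theorem follows once we prove that

$$\mathscr G=\mathscr S.\tag{4.1}$$

Lemmas 4.1–4.5 use only H1).

A *step* is a number $\tau$ such that $(T-S)/\tau$ is a positive integer. Its *windows* are the intervals $[S+j\tau,S+(j+1)\tau]\subset[S,T]$, with $j$ an integer. A continuous function on $Q$ has uniformly small oscillation along arcs of duration $\tau$ when $\tau$ is small.

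**Lemma 4.1.** *Let $w\in\mathscr S$.*

*(i) If $\inf_{v\in\mathscr G}D(v,w)=0$, then $w\in\mathscr G$. In particular, $\mathscr G$ is uniformly closed.*

*(ii) Suppose that for every $\varepsilon>0$ there are a step $\tau\leqslant\varepsilon$ and $v\in\mathscr G$ such that each $v$-arc defined on a window $[s,s+\tau]$ satisfies*

$$|x(s+\tau)-x(s)-\tau w(q(s))|\leqslant\varepsilon\tau.\tag{4.2}$$

*Then $w\in\mathscr G$.*

*Proof.* (i) Let $v\in\mathscr G$, and choose feedbacks with $D(f^{k_j},v)\to0$. Take any $f^{k_j}$-arcs $q_j$. Along a subsequence, their parameters and the endpoints of their intervals converge, and their state components, extended by constants, converge uniformly. The limit arc $q$ has $d_v(q)=0$, so it is a $v$-arc. Hence $d_w(q_j)\to d_w(q)\leqslant D(v,w)$ along this subsequence.

It follows that $\limsup_jD(f^{k_j},w)\leqslant D(v,w)$, which proves the first assertion. The second follows from $D(v,w)\leqslant(T-S)\|v-w\|_\infty$.

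(ii) Sum (4.2) over the complete windows in a time interval. At most two incomplete windows remain, so

$$D(v,w)\leqslant(T-S)(\varepsilon+\omega(\tau))+4M\tau,$$

where $\omega(\tau)$ is the largest oscillation of $w$ along an arc of duration $\tau$. Now apply (i). □

A continuous function $\theta:Q\to[0,1]$ is a *multiplier* if $(1-\theta)v+\theta v'\in\mathscr G$ for all $v,v'\in\mathscr G$. A continuous function $\varphi$ is *readable* if $\psi\circ\varphi$, restricted to $Q$, is a multiplier for every continuous $\psi:\mathbb R\to[0,1]$.

**Lemma 4.2.** *(i) Every continuous function of $(t,h)$ is readable. In particular, $\mathscr G$ is convex.*

*(ii) Uniform limits of readable functions are readable, and so are continuous functions of finitely many readable functions.*

*Proof.* By Lemma 4.1(i), uniform limits of multipliers are multipliers. The same then holds for readable functions.

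(i) It suffices to show that $\theta=\vartheta(t,h)$ is a multiplier when $\vartheta$ is smooth with values in $[0,1]$. Let $v,v'\in\mathscr G$ and $0<\eta<1/4$. Choose a step $\tau\leqslant\eta$ such that $\theta,v,v'$ oscillate by at most $\eta$ along arcs of duration $\tau$. Then choose feedbacks with $D(f^k,v)\leqslant\eta\tau$ and $D(f^{k'},v')\leqslant\eta\tau$.

Let $b:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\eta/2]$ and to $1$ on $[\eta,\infty)$. Let $\sigma(t)$ be the fractional part of $(t-S)/\tau$, and put

$$\chi(t,y):=b(\sigma(t))\,b(\vartheta(t,y)-\sigma(t)),\qquad\hat k:=(1-\chi)k+\chi k'.$$

The function $\chi$ vanishes near the ends of each window, so it is smooth. Thus $\hat k$ is a feedback.

Consider an $f^{\hat k}$-arc on a window $[s,s+\tau]$, and let $\theta_0=\theta(q(s))$. It is an $f^{k'}$-arc while $\eta\leqslant\sigma\leqslant\theta_0-2\eta$, and an $f^k$-arc while $\sigma\geqslant\theta_0+\eta$. These intervals, which may be empty, have durations within $3\eta\tau$ of $\theta_0\tau$ and $(1-\theta_0)\tau$, respectively. Therefore (4.2) holds for $w=(1-\theta)v+\theta v'$, with $\varepsilon$ a multiple of $\eta$ depending only on $M$. Lemma 4.1(ii) applies.

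(ii) Constants in $[0,1]$ are multipliers. If $\theta,\theta',\theta''$ are multipliers, the definition shows that $(1-\theta)\theta'+\theta\theta''$ is one too. Repeating this operation produces every Bernstein polynomial with coefficients in $[0,1]$ in given multipliers $\theta_1,\dots,\theta_r$. Passing to the limit, $\psi(\theta_1,\dots,\theta_r)$ is a multiplier for every continuous $\psi:[0,1]^r\to[0,1]$. Since every readable function is an affine function of a multiplier, the assertion follows. □

The next lemma uses $v'$ in thin moving stripes and $v$ elsewhere. If the speed of the stripes lies between the two available speeds, an arc locks onto a stripe. Otherwise it crosses the stripes and spends little time in them. To describe the result, put

$$\Theta(a,a'):=\begin{cases}\dfrac{a}{a-a'}&\text{if }aa'<0,\\[4pt]0&\text{otherwise,}\end{cases}\qquad\Theta_I(a,a'):=\frac1{|I|}\int_I\Theta(a-c,a'-c)\,dc,$$

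where $I$ is a compact interval of positive length. Both functions take values in $[0,1]$. Since $\Theta$ is continuous off the axes, $\Theta_I$ is continuous.

**Lemma 4.3.** *If $\varphi$ is readable and differentiable, and $v,v'\in\mathscr G$, then*

$$w:=v+\Theta_I(L_v\varphi,L_{v'}\varphi)(v'-v)\in\mathscr G.$$

*Proof.* Let $c_1,\dots,c_N$ be the midpoints of $N$ equal subintervals of $I$, and put $\gamma=|I|/(2N)$. Take $0<\eta<\min\{1,\gamma/2\}$. Choose a step $\tau\leqslant\eta$ such that $v,v',L_v\varphi,L_{v'}\varphi$ oscillate by at most $\eta$ along arcs of duration $\tau$.

Divide each window into $N$ equal *slots*. Let $b(t)$ be continuous, with slope $c_i$ on the $i$-th slot of every window. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $\mathbb Z$ and to $0$ at distance at least $\eta/2$ from $\mathbb Z$. Put

$$\delta:=\frac{\eta\tau}N,\qquad\sigma:=\frac{\varphi-b(t)}\delta,\qquad\tilde v:=v+\chi(\sigma)(v'-v).$$

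By Lemma 4.2, $\tilde v\in\mathscr G$.

Consider a $\tilde v$-arc on a window $[s,s+\tau]$. On the $i$-th slot, $\sigma$ is $C^1$ along the arc, and

$$\delta\dot\sigma=(1-\chi(\sigma))a+\chi(\sigma)a'+e(t),\qquad|e(t)|\leqslant\eta,\tag{4.3}$$

where $a=L_v\varphi(q(s))-c_i$ and $a'=L_{v'}\varphi(q(s))-c_i$. For all but at most two slots we have $|a|,|a'|\geqslant\gamma$. Fix such a slot, and let $\bar\chi$ be the mean of $\chi(\sigma)$ over it.

Suppose that $aa'<0$. Then $\dot\sigma$ has the sign of $a'$ when $\sigma\in\mathbb Z$, and the opposite sign when $\sigma\in\mathbb Z+\frac12$. Hence $\sigma$ stays within distance $1$ of its value at the start of the slot. Averaging (4.3) gives $|(1-\bar\chi)a+\bar\chi a'|\leqslant2\eta$, and so

$$|\bar\chi-\Theta(a,a')|\leqslant\eta/\gamma.$$

Suppose that $aa'>0$. Then $\sigma$ is monotone and $\gamma/2\leqslant\delta|\dot\sigma|\leqslant C_0$, where $C_0$ depends only on $\varphi$, $M$ and $I$. During the slot, $\sigma$ meets at most $C_0/\eta+2$ of the intervals $(j-\eta/2,j+\eta/2)$, $j\in\mathbb Z$. It spends at most $2\eta\delta/\gamma$ in each. Since $\Theta(a,a')=0$, we obtain

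$$|\bar\chi-\Theta(a,a')|\leqslant2(C_0+2)\eta/\gamma.$$

The integrand defining $\Theta_I$ has total variation at most $2$ in $c$. Its mean over $c_1,\dots,c_N$ is therefore within $2/N$ of $\Theta_I$. Allowing for the two exceptional slots, (4.2) holds with

$$\varepsilon=\eta+2M\Big(\frac4N+\frac{2(C_0+2)\eta}\gamma\Big).$$

Choose first $N$ large and then $\eta$ small, and apply Lemma 4.1(ii). □

To use discontinuous versions of this operation, we pass to spaces of measurable functions. For a Radon probability measure $\Lambda$ on $Q$, let $\mathscr G_\Lambda$ be the closure of $\mathscr G$ in $L^2(\Lambda;\mathbb R^n)$. It is convex, and its elements are bounded by $M$.

Given $\varphi$ and two fields $v,v'$, call $c\in\mathbb R$ *regular* if the sets $\{L_v\varphi=c\}$ and $\{L_{v'}\varphi=c\}$ are $\Lambda$-null. All but countably many numbers are regular. We write $\mathbf 1[\,\cdot\,]$ for the indicator of a condition.

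**Lemma 4.4.** *Let $\varphi$ be readable and differentiable, and let $v,v'\in\mathscr G_\Lambda$.*

*(i) For regular $c$, the set $\mathscr G_\Lambda$ contains*

$$\Gamma_c(v,v'):=v+\Theta(L_v\varphi-c,L_{v'}\varphi-c)(v'-v).$$

*(ii) The set $\mathscr G_\Lambda$ contains $v+\mathbf 1[\varphi_x(v'-v)>0]\,(v'-v)$.*

*(iii) A continuous field that belongs to $\mathscr G_\Lambda$ for every $\Lambda$ belongs to $\mathscr G$.*

*Proof.* (i) By dominated convergence, Lemma 4.3 extends to $\mathscr G_\Lambda$. Let $I$ shrink to $c$.

(ii) Call $L_w\varphi$ the *rate* of a field $w$. Choose regular numbers $c_1<\dots<c_N$ with gaps at most $\eta$, such that the rates of $v$ and $v'$ lie in $(c_2,c_N)$. Put $w_0=v$ and

$$w_j:=\Gamma_{c_j}(w_{j-1},v')\ \text{ for odd }j,\qquad w_j:=\Gamma_{c_j}(w_{j-1},v)\ \text{ for even }j.$$

At each point, operation $j$ either changes nothing or makes the rate equal to $c_j$. Thus $c_j$ is regular for the pair to which it is applied, and $w_j\in\mathscr G_\Lambda$ by induction. Each $w_j(q)$ lies on the segment from $v(q)$ to $v'(q)$.

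Where $v$ and $v'$ have equal rates, $w_N=v$. At any other point, let $a^*$ be the larger rate. There is an index $j$ with $a^*-2\eta\leqslant c_j<a^*$ for which the second argument of $\Gamma_{c_j}$ has rate $a^*$. The rate of $w_j$ is then at least $c_j$. Later operations can replace it only by numbers $c_i>c_j$, so the rate of $w_N$ is at least $a^*-2\eta$. As $\eta\to0$, $w_N$ converges boundedly to the field in (ii).

(iii) Every continuous linear functional on $C(Q;\mathbb R^n)$ has the form $w\mapsto\int\ell\cdot w\,d\Lambda$ for some $\Lambda$ and some bounded Borel function $\ell$. It is therefore continuous on $L^2(\Lambda;\mathbb R^n)$. Since $\mathscr G$ is closed and convex, the Hahn–Banach theorem gives the assertion. □

Now fix $\Lambda$, a point $\bar v\in\mathscr G_\Lambda$, and a constant $2\times p$ matrix $E$. Put $P(q):=Eh_x(q)$, and consider the convex cone

$$\mathscr C:=\{r(v-\bar v)\mid r\geqslant0,\ v\in\mathscr G_\Lambda\},$$

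with closure $\overline{\mathscr C}$ in $L^2(\Lambda;\mathbb R^n)$. Apply Lemma 4.4(ii) twice, with $\bar v$ as the first field and with linear combinations of the components of $Eh$ as $\varphi$. This gives

$$\xi\in\mathscr C\ \Longrightarrow\ \mathbf 1[P\xi\in H]\,\xi\in\mathscr C\tag{4.4}$$

for every open sector $H\subset\mathbb R^2$ with vertex $0$ and angle less than $\pi$.

Where $P\xi\neq0$, define

$$\kappa(\xi,\zeta):=\frac{\det(P\xi,P\zeta)}{|P\xi|^2}=\frac d{d\varepsilon}\Big|_{\varepsilon=0}\arg P(\xi+\varepsilon\zeta).$$

The next lemma shows that the small rotation of $P\xi$ caused by $\zeta$ can be used to switch $\xi$ on and off.

**Lemma 4.5.** *Let $\xi_0\in\mathscr C$ satisfy $P\xi_0\neq0$ a.e. Let $\Sigma(\xi_0)$ be the $\sigma$-algebra generated by the null sets and the functions $\kappa(\xi_0,\zeta)$, $\zeta\in\mathscr C$. Then $\theta\xi_0\in\overline{\mathscr C}$ for every bounded, nonnegative, $\Sigma(\xi_0)$-measurable function $\theta$.*

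*Proof.* Expressions of the form $\psi(\kappa(\xi,\zeta))$ are taken to be zero where $P\xi=0$. Conditions on arguments are read modulo $2\pi$ and are false for the zero vector.

*Step 1.* Let $\xi,\zeta\in\mathscr C$ and $\kappa=\kappa(\xi,\zeta)$. Let $I$ be a bounded open interval whose endpoints are taken by $\kappa$ only on null sets. We show that $\mathbf 1[\kappa\in I]\xi\in\overline{\mathscr C}$.

Choose $\vartheta_0$ such that $\{\arg P\xi\in\vartheta_0+2\pi\mathbb Q\}$ is null. For large $N$, put $\delta=2\pi/N$, $\varepsilon=\delta^{2/3}$ and $\vartheta_j=\vartheta_0+j\delta$. By (4.4), for $0\leqslant j<N$ the cone $\mathscr C$ contains

$$\xi^j:=\mathbf 1[\arg P\xi\in(\vartheta_j,\vartheta_{j+1})]\,\xi,\qquad\omega^j:=\mathbf 1[\arg P(\xi^j+\varepsilon\zeta)\in\vartheta_j+\varepsilon I]\,(\xi^j+\varepsilon\zeta).$$

Fix a point outside the exceptional null sets. Among the indices with $\xi^j=0$, at most $\varepsilon|I|/\delta+1$ have $\omega^j\neq0$. Their total contribution to $\sum_j\omega^j$ has norm at most

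$$(\delta^{1/3}|I|+\delta^{2/3})|\zeta|.$$

If $P\xi=0$, there are no other indices. If $P\xi\neq0$, there is exactly one other index $j$. For it, $\xi^j=\xi$ and

$$\arg P(\xi+\varepsilon\zeta)=\vartheta_j+O(\delta)+\varepsilon\kappa+O(\varepsilon^2)=\vartheta_j+\varepsilon(\kappa+o(1)).$$

Hence $\sum_j\omega^j\to\mathbf 1[\kappa\in I]\xi$ boundedly a.e. as $N\to\infty$.

Approximation by nonnegative step functions now gives

$$\psi(\kappa(\xi,\zeta))\,\xi\in\overline{\mathscr C}\tag{4.5}$$

for every continuous $\psi\geqslant0$ with compact support.

*Step 2.* Let $\zeta\in\mathscr C$, and let $\xi\in\overline{\mathscr C}$ satisfy $P\xi\neq0$ a.e. on $\{\xi\neq0\}$. Take $\xi_i\in\mathscr C$ converging to $\xi$ in $L^2$ and a.e. The uniformly bounded factors $\psi(\kappa(\xi_i,\zeta))$ converge to $\psi(\kappa(\xi,\zeta))$ a.e. on $\{\xi\neq0\}$. Thus (4.5) holds for this $\xi$ as well.

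It then holds when $\psi$ is the indicator of any Borel set. To see this, approximate the indicator in $L^2$ of the image of the finite measure $|\xi|^2\Lambda$ under $\kappa(\xi,\zeta)$.

*Step 3.* On a set $Z$ we have $\kappa(\mathbf 1_Z\xi_0,\zeta)=\kappa(\xi_0,\zeta)$. Repeated use of Step 2 therefore gives $\mathbf 1_Z\xi_0\in\overline{\mathscr C}$ for all sets

$$Z=\bigcap_{i=1}^r\{\kappa(\xi_0,\zeta_i)\in B_i\},\qquad\zeta_i\in\mathscr C,\quad B_i\subset\mathbb R\text{ Borel}.$$

Finite disjoint unions of these sets form an algebra that is dense in measure in $\Sigma(\xi_0)$. Since $\overline{\mathscr C}$ is a closed convex cone, the lemma follows. □

The following proposition is the only part of the proof that uses H2).

**Proposition 4.6.** *Assume H1) and H2). If $\varphi$ is readable and differentiable, then $L_u\varphi$ is readable for every $u\in\Omega$.*

*Proof.* Let $\theta=\psi(L_u\varphi)$, where $\psi:\mathbb R\to[0,1]$ is continuous. Take $v,v'\in\mathscr G$ and put $w=(1-\theta)v+\theta v'$. By Lemma 4.4(iii), it suffices to prove that $w\in\mathscr G_\Lambda$ for a given $\Lambda$.

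Let $\bar v$ be the point of $\mathscr G_\Lambda$ nearest to $w$, and let $\mathscr C$ be the corresponding cone. Then $\langle w-\bar v,\xi\rangle\leqslant0$ for all $\xi\in\overline{\mathscr C}$. We shall prove that

$$w-\bar v=(1-\theta)(v-\bar v)+\theta(v'-\bar v)\in\overline{\mathscr C},\tag{4.6}$$

which forces $w=\bar v$.

We use the following consequence of Fubini's theorem. Suppose that a polynomial in auxiliary variables, with coefficients measurable in $q$, is not identically zero for $\Lambda$-a.e. $q$. Then, for Lebesgue-a.e. choice of these variables, its value is nonzero $\Lambda$-a.e.

By H2) and compactness, there are $u_1=u,u_2,\dots,u_r\in\Omega$ such that the points $h_xf^{u_i}(q)$ are not collinear for any $q\in Q$. Apply the Fubini argument to the sum of the squared areas of the triangles with vertices among the $Eh_xf^{u_i}$. It gives a matrix $E$ for which the points $Pf^{u_i}\in\mathbb R^2$ are not collinear, $\Lambda$-a.e. For $\pi$ in the probability simplex $\Delta\subset\mathbb R^r$, put

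$$f^\pi:=\sum_i\pi_if^{u_i}\in\mathscr G.$$

**Claim.** *If $\xi\in\mathscr C$ and $P\xi\neq0$ a.e., then $L_u\varphi$ is $\Sigma(\xi)$-measurable.*

For $\lambda\in\mathbb R^p$, the function $\varphi^\lambda:=\varphi+\lambda\cdot h$ is readable and differentiable. By the Fubini argument, almost every $(\lambda,\pi,\pi')\in\mathbb R^p\times\Delta\times\Delta$ satisfies

$$\kappa(\xi,f^{\pi'}-f^\pi)\neq0\quad\text{and}\quad\varphi_x^\lambda(f^{\pi'}-f^\pi)\neq0\qquad\Lambda\text{-a.e.}\tag{4.7}$$

Fix such a triple, and write $a=L_{f^\pi}\varphi^\lambda$ and $a'=L_{f^{\pi'}}\varphi^\lambda$.

Since $\kappa$ is linear in its second argument, $\kappa(\xi,w_1-w_2)$ is $\Sigma(\xi)$-measurable whenever $w_1,w_2\in\mathscr G_\Lambda$. Apply Lemma 4.4(i) with $\varphi^\lambda$. For every regular $c$, it shows that

$$\theta_c:=\Theta(a-c,a'-c)=\frac{\kappa\big(\xi,\Gamma_c(f^\pi,f^{\pi'})-f^\pi\big)}{\kappa(\xi,f^{\pi'}-f^\pi)}$$

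is $\Sigma(\xi)$-measurable. Where $\theta_c>0$, we have $c=a+\theta_c(a'-a)$. Thus, for distinct regular $c,c'$,

$$a=\frac{c\,\theta_{c'}-c'\theta_c}{\theta_{c'}-\theta_c}\qquad\text{on }\{\theta_c>0,\ \theta_{c'}>0\}.$$

As $c,c'$ range over a countable dense set of regular numbers, these sets cover $\{a\neq a'\}$, which has full measure by (4.7). Hence $a$ is $\Sigma(\xi)$-measurable. Letting $\lambda\to0$ and $\pi\to(1,0,\dots,0)$ along triples satisfying (4.7) proves the claim.

Now let $\varepsilon>0$. By the Fubini argument, there is $\pi$ such that

$$\xi:=v'-\bar v+\varepsilon(f^\pi-\bar v)\in\mathscr C$$

satisfies $P\xi\neq0$ a.e. The claim and Lemma 4.5 give $\theta\xi\in\overline{\mathscr C}$. Letting $\varepsilon\to0$, we obtain $\theta(v'-\bar v)\in\overline{\mathscr C}$. In the same way, $(1-\theta)(v-\bar v)\in\overline{\mathscr C}$. This proves (4.6). □

*End of the proof of Theorem 3.1.* By Lemma 4.2(i), Proposition 4.6 and induction, every observation function is readable. By Lemma 4.2, the readable functions form a closed subalgebra of $C(Q)$ containing the constants. By H3) and the Stone–Weierstrass theorem, this algebra is $C(Q)$. Thus every continuous $\theta:Q\to[0,1]$ is a multiplier.

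It follows that $\sum_j\theta_jw_j\in\mathscr G$ for every finite continuous partition of unity $\{\theta_j\}$ and all $w_j\in\mathscr G$. For positive $\theta_j$, use successively the multipliers $\theta_j/(\theta_1+\dots+\theta_j)$. The general case follows by closure.

Finally, let $w\in\mathscr S$ and $\eta>0$. Near each point of $Q$, the field $w$ is within $\eta$ of a fixed convex combination of fields $f^u$, and this combination belongs to $\mathscr G$. A partition of unity gives an element of $\mathscr G$ within $\eta$ of $w$ on all of $Q$. Since $\mathscr G$ is closed, (4.1) holds. □

## 5. The Minimax Identity and the Value Function

### 5.1. When the identity holds

Fix $(t,z)$, and abbreviate $W(t,z,\alpha)$ to $W(\alpha)$. Every feedback satisfies $J(k,\alpha)\geqslant W(\alpha)$.

**Theorem 5.1.** *Assume H1)–H3).*

*(i) For every Radon probability measure $\Lambda$ on $\mathscr A$,*

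$$\inf_k\int_{\mathscr A}J(k,\alpha)\,d\Lambda(\alpha)=\int_{\mathscr A}W(\alpha)\,d\Lambda(\alpha).$$

*(ii) For every $\varepsilon>0$ there are feedbacks $k_1,\dots,k_N$ and a probability vector $(p_1,\dots,p_N)$ such that*

$$\sum_ip_iJ(k_i,\alpha)\leqslant W(\alpha)+\varepsilon\qquad\text{for all }\alpha\in\mathscr A.$$

*(iii) Suppose that one of the following conditions holds:*

- *(a) $f$ is affine in $(x,u)$ and $g$ is convex in $x$;*
- *(b) $\mathscr A$ is totally disconnected;*
- *(c) for each $\alpha$, the optimal relaxed trajectory from $(t,z)$ is unique.*

*Then, for every $\varepsilon>0$, a single feedback satisfies $J(k,\alpha)\leqslant W(\alpha)+\varepsilon$ for all $\alpha$. In particular,*

$$V_{\rm fb}(t,z)=\max_{\alpha\in\mathscr A}W(t,z,\alpha).\tag{5.1}$$

*Proof.* By Gronwall's lemma, the costs of open-loop controls form a bounded equicontinuous family of functions of $\alpha$. Hence $W$ is continuous. Moreover, there are an open cover $A_1,\dots,A_N$ of $\mathscr A$ and controls $u_i$ such that $u_i$ is $\varepsilon$-optimal for every $\alpha\in A_i$.

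For any continuous partition of unity $\psi_1,\dots,\psi_N$, the controls

$$u_\alpha:=\sum_i\psi_i(\alpha)u_i$$

generate a family in $\mathscr Y(t,z)$. By Theorem 3.2, its cost is a uniform limit of functions $J(k,\cdot)$.

(i) Choose disjoint compact sets $K_i\subset A_i$ whose union has measure at least $1-\varepsilon$, and take $\psi_i=1$ on $K_i$. Then $u_\alpha$ is $\varepsilon$-optimal outside a set of measure at most $\varepsilon$. Since the costs are uniformly bounded, the assertion follows.

(ii) Suppose that the assertion fails for some $\varepsilon$. Then the convex hull of the functions $J(k,\cdot)-W$ is disjoint from the open convex set $\{\phi\in C(\mathscr A)\mid\max\phi<\varepsilon\}$. Take a nonzero separating functional that is bounded above on the latter set. It is positive, so it can be normalized to a probability measure $\Lambda$. Then $\int(J(k,\cdot)-W)\,d\Lambda\geqslant\varepsilon$ for all $k$, contradicting (i).

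(iii) In case (a), take $\{\psi_i\}$ subordinate to $\{A_i\}$. The cost is convex in the control, so $u_\alpha$ is $\varepsilon$-optimal for every $\alpha$. In case (b), take the $\psi_i$ to be the indicators of a partition into clopen sets $K_i\subset A_i$.

In case (c), Proposition 2.1(ii) shows that $W(\alpha)$ is also the relaxed minimum. Proposition 2.1(i), the continuity of $W$ and uniqueness show that the optimal relaxed trajectory depends continuously on $\alpha$. Apply Theorem 3.2 to this family. □

**Example 5.2.** Identity (5.1) does not follow from H1)–H3) alone. Take $[S,T]=[0,1]$, $n=2$, $\Omega=\mathbf B$, $\mathscr A=[-1,1]$, $h=x$, and

$$\dot x=u+(0,\alpha),\qquad g(x,\alpha)=-|x_1+\alpha/2|.$$

Then $W(0,0,\alpha)=-1-|\alpha|/2$, whose maximum is $-1$.

For $\bar x\in\mathscr Y(0,0)$, the function $b(\alpha)=\bar x_1(1;\alpha)+\alpha/2$ is continuous, with $b(-1)\leqslant1/2$ and $b(1)\geqslant-1/2$. Thus $|b(\alpha)|\leqslant1/2$ for some $\alpha$, and the worst-case cost is at least $-1/2$. The constant control $(1,0)$ attains this bound. Hence $V_{\rm fb}(0,0)=-1/2$.

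### 5.2. The role of two control directions

**Example 5.3.** Take $[S,T]=[0,1]$, $n=1$, $h=x$, $\Omega=[-1,1]$, $\mathscr A=\{-1,1\}$, and

$$\dot x=u+\alpha/2,\qquad g(x,\alpha)=\alpha x.$$

Hypotheses H1) and H3) hold, as do (a)–(c) of Theorem 5.1, and $W(0,0,\pm1)=-1/2$. For every feedback, the comparison principle gives $x_k(\cdot;1)\geqslant x_k(\cdot;-1)$. The two costs therefore have a nonnegative sum, and $V_{\rm fb}(0,0)\geqslant0$. Thus H2) cannot be omitted from Theorems 3.1, 3.2 and 5.1.

Nor is it enough to have two inputs and two outputs. For $\ddot y=u\in\mathbf B\subset\mathbb R^2$ with $h=y$, every closed-loop flow preserves volume in $\mathbb R^4$. Such flows cannot approximate, on a neighborhood of the origin, the volume-contracting flow of a law equal to $-\dot y$ near the origin.

For a measured scalar state, the order relation in Example 5.3 is the only obstruction.

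**Proposition 5.4.** *Assume H1), with $n=1$ and $h=x$. The conclusion of Theorem 3.1 holds for every admissible field $v$ such that, for all $t,x,\alpha,\beta$,*

$$f(t,x,u,\alpha)\leqslant f(t,x,u,\beta)\ \ \forall u\in\Omega\quad\Longrightarrow\quad v(t,x,\alpha)\leqslant v(t,x,\beta).\tag{5.2}$$

*Conversely, if that conclusion holds for $v$ and all $\rho,\varepsilon>0$, then the right-hand inequality holds whenever $t<T$ and all the left-hand inequalities are strict.*

*Proof.* By Lemma 4.4(ii) and (iii) with $\varphi=\pm x$, the set $\mathscr G$ is closed under pointwise maxima and minima. A closed sublattice of $C(Q)$ contains every continuous function that it approximates at each pair of points [17]. So fix $q_1\neq q_2$, and let $G\subset\mathbb R^2$ be the set $\mathscr G_\Lambda$ for $\Lambda=\frac12(\delta_{q_1}+\delta_{q_2})$. We must show that $(v(q_1),v(q_2))\in G$.

Write $F(q_i)=[m_i,M_i]$. The set $G$ is a compact convex lattice, and it contains $(m_1,m_2)$ and $(M_1,M_2)$. If $q_1$ and $q_2$ differ in $(t,x)$, Lemma 4.2(i) gives $G=F(q_1)\times F(q_2)$. If they agree in $(t,x)$ and $f^u(q_1)=f^u(q_2)$ for all $u$, then $v(q_1)=v(q_2)$ and convexity suffices.

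In the remaining case, (5.2) allows us to label the points so that $v(q_1)\geqslant v(q_2)$ and $f^u(q_1)>f^u(q_2)$ for some $u$. Let $(a,b)$ maximize $a-b$ over $G$, so that $a>b$.

Suppose that $a<M_1$. A small move towards $(M_1,M_2)$ gives $(a',b')\in G$ with $b'<a<a'$. For $c\in(a,a')$, Lemma 4.4(i) with $\varphi=x$ yields

$$\Gamma_c\big((a,b),(a',b')\big)=(c,b)\in G,$$

contradicting maximality. Hence $a=M_1$, and symmetrically $b=m_2$.

By convexity, $(v(q_1),m_2)\in G$. For $m_2<c<\min\{v(q_1),M_2\}$, we then have

$$\Gamma_c\big((v(q_1),m_2),(M_1,M_2)\big)=(v(q_1),c)\in G.$$

Since $G$ is closed, it contains $(v(q_1),v(q_2))$. Thus $v\in\mathscr G$, and Gronwall's lemma gives the first assertion.

For the converse, the strict inequalities persist near $(t,x)$, uniformly in $u$. By comparison, the two closed-loop trajectories from $(t,x)$ remain ordered for a positive time independent of $k$. The trajectories of $v$ are then ordered too, and differentiation at the initial time gives the inequality. □

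## 6. Closing Remarks and Future Perspectives

Under H1)–H3), restricting a controller to be a smooth function of time and the current output costs only continuity in the parameter. Formula (3.1) gives the resulting value. The identity (1.1), which fails for open-loop controls, becomes true for feedback in the three cases of Theorem 5.1(iii). It holds for the expected cost, without those extra conditions, if one initial random choice is allowed.

These are existence results. The feedbacks combine many time and space scales, and the proof gives no bound on their derivatives or on the measurement error they tolerate. The following questions remain open.

- How fast must the Lipschitz constant of an $\varepsilon$-optimal feedback grow as $\varepsilon\to0$?
- For a single-input system with a measured state of dimension at least two, can a Lie bracket condition replace H2)?
- What replaces (3.1) when the feedback is not allowed to depend on time?
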